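# Dimension-Free Convergence of Stochastic Flows on the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a function with $L$-Lipschitz gradient on the orthogonal group $\mathcal O(d)$, given unbiased estimates of its Riemannian gradient with second moment at most $\sigma^2$. Choromanski et al. (2020) proved that their stochastic flow reaches an $\epsilon$-stationary point in $O(\sigma^2K\Delta/\epsilon^4)$ steps, where $\Delta$ is the initial gap and $K=(2\sqrt d+1)L+\|\nabla F(I)\|_{\mathcal F}$. Under the same hypotheses we reach such a point in $O(\sigma^2(L+\epsilon)\Delta/\epsilon^4+\sigma^2/\epsilon^2)$ expected steps. Neither the dimension nor $\nabla F(I)$ appears. The algorithm keeps the sparse updates of the flow, periodically replays them, and averages once at the end. We prove a matching lower bound for small $\epsilon$ when $\Delta\le L$ and $\sigma^2\ge L\Delta$. For exact gradients, a second algorithm improves the rate of randomized submanifold descent by a factor of up to $\sqrt d$.

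## 1. Introduction and Related Work

Orthogonality constraints arise in subspace estimation, synchronization and the training of recurrent and convolutional networks. A dense Riemannian gradient step on $\mathcal O(d)$ takes cubic time, which motivates randomized sparse steps.

Choromanski et al. (2020) proposed the update $X_{t+1}=\exp(\eta\widehat\Omega_t)X_t$, where $\widehat\Omega_t$ is an unbiased skew-symmetric estimate of the gradient. When $\widehat\Omega_t$ is supported on a graph with components of size $s$, a step costs $O(d^2s)$. Their main theorem (Theorem 5.1 there) covers every unbiased estimator with second moment at most $\sigma^2$. For a constant step size it gives

$$
\min_{t<T}\mathbb E\|\nabla_{\mathcal O}F(X_t)\|^2\le \frac{2\Delta}{\eta T}+K\eta\sigma^2,\qquad K=(2\sqrt d+1)L+\|\nabla F(I)\|.\tag{1}
$$

The constant $K$ bounds second derivatives along geodesics, which involve the normal component of $\nabla F$. Later work also relies on a bound for the full gradient:

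- **Sparse updates.** The randomized submanifold method of Han, Poirion and Takeda (2025, Theorems 5.7 and 5.13) contains Givens coordinate descent (Shalit and Chechik, 2014) as a special case. Its rates for exact and for noisy gradients use the constant $L+\max\|\nabla F\|$.
- **Landing and variance reduction.** The analyses of Ablin et al. (2023) and Yuan, Sun and Yuan (2026) use such a bound too. The $\widetilde O(\epsilon^{-3})$ rate of the latter also needs every sample to be smooth, which (1) does not assume.

Mini-batch projected gradient methods avoid this dependence (Xu, Jin and Yang, 2019). However, they use cubic projections and estimates of the full Euclidean gradient, whose normal component $\widehat\Omega$ does not contain. Allen-Zhu (2018) replaces smoothness by a one-sided curvature bound in Euclidean space, but on $\mathcal O(d)$ curvature of order $\sqrt d\,L$ occurs with both signs. To our knowledge, no bound under the hypotheses of (1) has had the Euclidean leading term $\sigma^2L\Delta/\epsilon^4$.

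Our contributions are as follows.

1. **Dimension-free convergence.** We replace $K$ by $O(L+\epsilon)$ under the hypotheses of (1) (Theorem 5.1 and Corollary 5.2). For small $\epsilon$ this saves a factor of order $K/L>2\sqrt d$.
2. **Sparse steps.** The cost per step remains $O(d^2s)$. Dense linear algebra is used only to form the output (Sec. 3.3).
3. **Lower bounds.** The factor $\sqrt d$ cannot be removed from (1) itself. Our bound is optimal among all algorithms in the range of parameters given in Theorem 5.3.
4. **Exact gradients.** With steps of expected cost $O(d^2s)$, we replace $L+\max\|\nabla F\|$ by $L+\max\|\nabla F\|/\sqrt d$ in the $1/T$ rate (Theorem 5.4).

Several ingredients have precedents. Measuring progress by a midpoint gradient and a regret bound comes from online-to-nonconvex conversion (Cutkosky, Mehta and Orabona, 2023; Jiang, Mokhtari and Patitucci, 2024). Restarting on exit from a ball and returning an average is used by Fang, Lin and Zhang (2019). Riemannian iterate averaging was analyzed locally by Tripuraneni et al. (2018). Our average is a retraction-based mean of the kind studied by Kaneko, Fiori and Tanaka (2013). The Cayley transform is known to integrate gradient flows of linear functions (Macías-Virgós and Pereira-Sáez, 2013).

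Our observation is that the midpoint rule and the Cayley average both satisfy exact identities for linear functions on $\mathcal O(d)$. Only the variation of $\nabla F$ then enters the analysis, and never its size. All proofs are in the Appendix.

## 2. Linear Functions on the Orthogonal Group

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\mathrm{Sk}(d)$ for the skew-symmetric matrices. For $A\in\mathbb R^{d\times d}$ and $X\in\mathcal O(d)$ put

$$
\Omega_A(X)=AX^\top-XA^\top,\qquad \Omega(X)=\Omega_{\nabla F(X)}(X).
$$

Thus $\|\Omega_A(X)\|\le2\|A\|$. The Riemannian gradient is $\nabla_{\mathcal O}F(X)=\Omega(X)X$, and it has the same norm as $\Omega(X)$. The hypotheses of (1) are:

- **(A1)** $\|\nabla F(X)-\nabla F(Y)\|\le L\|X-Y\|$ for all $X,Y\in\mathcal O(d)$.
- **(A2)** At any $X\in\mathcal O(d)$ we can draw $\widehat\Omega\in\mathrm{Sk}(d)$ with $\mathbb E\widehat\Omega=\Omega(X)$ and $\mathbb E\|\widehat\Omega\|^2\le\sigma^2$, conditionally on the past.

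We fix a starting point $X_{\rm init}$ and a positive number $\Delta\ge\max_{\mathcal O(d)}F-F(X_{\rm init})$. We put $\omega=\max_{\mathcal O(d)}\|\Omega\|$, so that $\omega\le\sigma$.

**Lemma 2.1 (reflection).** *Under (A1), all $X\in\mathcal O(d)$ and $Q\in\mathcal{SO}(d)$ satisfy*

$$
|F(QX)-F(X)-\langle\nabla F(X),QX-X\rangle|\le\tfrac54L\|Q-I\|^2,\tag{2}
$$

$$
F(QX)-F(Q^\top X)\ge\langle\Omega(X),Q\rangle-\tfrac52L\|Q-I\|^2.\tag{3}
$$

The normal component of $\nabla F(X)$ contributes equally to $F(QX)$ and $F(Q^\top X)$, so it cancels in (3).

**Lemma 2.2 (resolvents).** *Let $Z\in\mathcal O(d)$. A matrix $J$ equals $(X+Z)^{-1}$ for some $X\in\mathcal O(d)$ if and only if $JZ+(JZ)^\top=I$. In that case $XJ=J^\top Z^\top$, and for every $A$,*

$$
J\big(\Omega_A(X)+\Omega_A(Z)\big)J^\top=JA-(JA)^\top.\tag{4}
$$

Both the condition on $J$ and the right side of (4) are affine in $J$. We will therefore average the matrices $J$.

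## 3. Stochastic Flows with Replay

### 3.1 Epochs and replay

An epoch runs the stochastic flow from an anchor $W$. If $X_t=QW$, then (3) compares $F(Q^2W)$ with $F(W)$. We take $Q^2W=X_tW^\top X_t$ as the next anchor, for a random $t$.

**Algorithm 1.** The parameters are a step size $\eta$ and positive integers $m,N,n$. Draw $k$ uniformly from $\{1,\dots,N\}$, set $W=X_{\rm init}$, and repeat:

1. **Flow.** Set $X_0=W$ and $X_{t+1}=\exp(\eta\widehat\Omega_t)X_t$ for $t=0,\dots,m-1$, with $\widehat\Omega_t$ drawn at $X_t$. Stop at the first time $\tau\le m$ with $\|X_\tau-W\|>1/4$. If there is none, put $\tau=\infty$ and call the epoch *complete*.
2. **Output.** If this is the $k$-th complete epoch, return its Cayley average (Sec. 3.2).
3. **Replay.** Independently draw $t\in\{0,\dots,m-1\}$ with probability proportional to $2m-t$. If $t<\tau$, replace $W$ by $X_tW^\top X_t$.

### 3.2 The Cayley average

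Put $Z_0=W$ and $\ell=1+\lfloor\log_{16}m\rfloor$. For $j=0,\dots,\ell-1$, draw fresh independent uniform indices $t_1,\dots,t_n\in\{0,\dots,m-1\}$ and set

$$
Z_{j+1}=\Big(\frac1n\sum_{i=1}^n(X_{t_i}+Z_j)^{-1}\Big)^{-1}-Z_j.\tag{5}
$$

The Cayley average is $Z_\ell$. The Cayley coordinate of $X$ centered at $Z$ is $I-2Z(X+Z)^{-1}$, so each round takes a mean in Cayley coordinates and then recenters. Lemma A.3 shows that (5) is well defined and stays in $\mathcal O(d)$.

### 3.3 Time complexity

The uniform estimator of Choromanski et al. partitions the coordinates at random into blocks of size $s$. It keeps the entries of $\Omega$ inside the blocks and multiplies them by $\kappa=(d-1)/(s-1)$. Apart from evaluating $\nabla F$, a flow step costs $O(d^2s)$. A replay applies the same sparse factors a second time, so it at most doubles this cost.

Our theorem needs $n\ge m\omega^2/\sigma^2$, which always holds for $n=m$. The uniform estimator has $\mathbb E\|\widehat\Omega\|^2=\kappa\|\Omega\|^2$, so for it $n=\lceil m/\kappa\rceil$ suffices. The $\ell(n+1)$ inversions in (5) then cost $O(\ell\,md^2s+\ell d^3)$. This is the cost of $\ell$ epochs and $\ell$ dense steps, and it is paid once.

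## 4. Optimizing with Weighted Givens Rotations

With exact gradients we use rotations in coordinate planes. We hold the gradient fixed over many rotations, as do Han, Jawanpuria and Mishra (2024). We maximize a lower model exactly in each plane, as does Yuan (2023). We choose planes by importance sampling, in the spirit of Nesterov (2012), with the row norms of the model as weights.

**Algorithm 2.** Fix $1\le s\le d$ and set $X_0=X_{\rm init}$. To obtain $X_{t+1}$:

1. Put $M=\nabla F(X_t)+5LX_t$, and let $\mu_i$ be the Euclidean norm of row $i$ of $M$. If $M=0$, then $X_t$ is stationary and we keep it.
2. Draw $\nu$ from the geometric distribution on $\{0,1,\dots\}$ with mean $ds$, and set $Y=X_t$.
3. Repeat $\nu$ times: draw $i$ with probability proportional to $\mu_i$ and $j\ne i$ uniformly, then rotate rows $i,j$ of $Y$ by the angle that maximizes $\langle M,Y\rangle$.
4. Set $X_{t+1}=Y$.

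Each rotation costs $O(d)$, so a step has expected cost $O(d^2s)$.

## 5. Convergence Results

**Theorem 5.1.** *Assume (A1) and (A2). Put $\lambda=1/(\eta m)$ and $T=mN$. Suppose that $\lambda\ge\max\{27L,\,128\eta\sigma^2\}$ and $n\ge m\omega^2/\sigma^2$. Then Algorithm 1 draws at most $2T+256m\Delta/\lambda$ estimates in expectation, and its output $Z\in\mathcal O(d)$ satisfies*

$$
\mathbb E\|\nabla_{\mathcal O}F(Z)\|^2\le C\Big(\frac{\Delta}{\eta T}+\lambda\eta\sigma^2\Big),\qquad C=6000.
$$

We have not optimized the absolute constants. For every sufficiently small $\eta$, the choice $m=\lfloor1/(27L\eta)\rfloor$ is admissible and gives $\lambda\le54L$. The bound then has the form (1), up to absolute constants, with $L$ in place of $K$.

**Corollary 5.2.** *Let $0<\epsilon\le\sigma$. Take $\lambda=27L+\epsilon$, $m=\lceil2C\sigma^2/\epsilon^2\rceil$, $N=\lceil2C\lambda\Delta/\epsilon^2\rceil$, $\eta=1/(\lambda m)$ and $n\ge m\omega^2/\sigma^2$. Then $\mathbb E\|\nabla_{\mathcal O}F(Z)\|^2\le\epsilon^2$, and the expected number of estimates is*

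$$
O\Big(\frac{\sigma^2(L+\epsilon)\Delta}{\epsilon^4}+\frac{\sigma^2}{\epsilon^2}\Big).
$$

The same count holds on Stiefel manifolds, by regarding $F$ as a function of the leading columns of an orthogonal matrix.

**Theorem 5.3 (lower bounds).**

*(a) For every $d\ge4$ there is an instance of (A1) and (A2) with $\nabla F(I)=0$ on which the plain stochastic flow, with any constant step $\eta\le1/(6\sqrt d\,L)$, satisfies*

$$
\mathbb E\|\nabla_{\mathcal O}F(X_t)\|^2\ge\tfrac18\sqrt d\,L\eta\sigma^2\quad\text{for all }t.
$$

*(b) There is an absolute constant $c>0$ with the following property. Let $\Delta\le L$, $\sigma^2\ge L\Delta$ and $\epsilon^2\le cL\Delta$, and let $d$ be sufficiently large. For every randomized algorithm that draws at most $c\sigma^2L\Delta/\epsilon^4$ estimates, there is an instance with these parameters on which its output has $\|\nabla_{\mathcal O}F\|>\epsilon$ with probability at least $1/2$.*

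To compare with (b), apply Corollary 5.2 with $\epsilon/3$ and abort after eight times its bound on the expected number of estimates. By Markov's inequality this succeeds with probability at least $3/4$. The minimax complexity in the range of (b) is therefore $\Theta(\sigma^2L\Delta/\epsilon^4)$.

**Theorem 5.4 (exact gradients).** *Assume (A1) and put $G=\max_{\mathcal O(d)}\|\nabla F\|$. Algorithm 2 satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_{\mathcal O}F(X_t)\|^2\le28\,\frac ds\Big(5L+\frac G{\sqrt d}\Big)\frac\Delta T .
$$

By (A1), $G/\sqrt d\le2L+\|\nabla F(I)\|/\sqrt d$. At the same cost per step, which corresponds to blocks of size about $\sqrt{ds}$, the bound of Han, Poirion and Takeda is $O\big(\frac ds(L+G)\frac\Delta T\big)$. When $G=O(\sqrt d\,L)$, Algorithm 2 matches the total work $O(d^3L\Delta/\epsilon^2)$ of projected gradient ascent without its cubic projections.

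## 6. Conclusion

Replay and Cayley averaging give stochastic flows on $\mathcal O(d)$ the Euclidean complexity at small $\epsilon$, while keeping their sparse steps. We leave open whether Theorem 5.3(b) extends to $\Delta\gg L$, and whether the term $\sigma^2\Delta/\epsilon^3$ is needed when $\epsilon\gg L$.

## APPENDIX

A matrix $D\in\mathrm{Sk}(d)$ is normal with imaginary eigenvalues. The inequalities $|e^{i\theta}-1|\le|\theta|$ and $|e^{i\theta}-1-i\theta|\le\theta^2/2$ therefore give

$$
\|e^D-I\|\le\|D\|,\qquad \|e^D-I-D\|\le\|e^D-I-D\|_*\le\tfrac12\|D\|^2.\tag{6}
$$

### A.1 Proof of Lemma 2.1

Write $Q=e^D$ with $D\in\mathrm{Sk}(d)$ and $\|D\|_2\le\pi$. Since $|\theta|\le\frac\pi2|e^{i\theta}-1|$ on $[-\pi,\pi]$, we have $\|D\|\le\frac\pi2\|Q-I\|$. By (A1) and (6), the left side of (2) is

$$
\Big|\int_0^1\langle\nabla F(e^{uD}X)-\nabla F(X),De^{uD}X\rangle\,du\Big|\le\frac L2\|D\|^2\le\frac{\pi^2}8L\|Q-I\|^2.
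$$

This proves (2), as $\pi^2/8<5/4$. For (3), apply (2) to $Q$ and to $Q^\top$, and use $\langle\nabla F(X),(Q-Q^\top)X\rangle=\langle\Omega(X),Q\rangle$. ∎

### A.2 Proof of Lemma 2.2

If $JZ+(JZ)^\top=I$, then $u^\top JZu=\|u\|^2/2$ for all vectors $u$, so $J$ is invertible. For any invertible $J$ put $X=J^{-1}-Z$, so that $JX=I-JZ$. Then $XX^\top=I$ is equivalent to $(I-JZ)(I-JZ)^\top=JJ^\top$, which simplifies to $JZ+(JZ)^\top=I$.

In that case $XJ$ and $J^\top Z^\top$ both equal $(I+ZX^\top)^{-1}$. Finally,

$$
\Omega_A(X)+\Omega_A(Z)=A(X+Z)^\top-(X+Z)A^\top.
$$

Multiplying by $J$ on the left and $J^\top$ on the right gives (4). ∎

### A.3 Analysis of one epoch

Assume the hypotheses of Theorem 5.1 and condition on the history before an epoch. For $t\ge\tau$ put $X_t=X_\tau$ and $\widehat\Omega_t=0$. Define

$$
R_t=\mathbb E\|X_t-W\|^2,\qquad \rho=R_m+\frac1m\sum_{t=1}^mR_t,\qquad v=\frac{\sigma^2}m=\lambda\eta\sigma^2\le\frac{\lambda^2}{128}.
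$$

**Lemma A.1 (progress).** *The epoch is incomplete with probability at most $16\rho$. The anchor $W'$ produced by the replay step satisfies*

$$
\mathbb EF(W')-F(W)\ge\frac{\lambda^2\rho-4v}{8\lambda}.
$$

*Proof.* An incomplete epoch has $\|X_m-W\|^2>1/16$, so the first claim is Markov's inequality.

For $t<\tau$ put $Q_t=X_tW^\top$ and $D=\eta\widehat\Omega_t$. By (6) and $\|Q_t\|_2=1$,

$$
\|X_{t+1}-W\|^2-\|X_t-W\|^2=-2\operatorname{tr}\big((e^D-I)Q_t\big)\le2\langle D,Q_t\rangle+\|D\|^2.
$$

Taking expectations,

$$
R_{t+1}-R_t\le2\eta\,\mathbb E\big[\mathbf 1_{t<\tau}\langle\Omega(X_t),Q_t\rangle\big]+\eta^2\sigma^2.
$$

Since $Q_t^\top X_t=W$ and $\|Q_t-I\|=\|X_t-W\|$, inequality (3) gives

$$
\mathbb E\big[\mathbf 1_{t<\tau}(F(Q_tX_t)-F(W))\big]\ge\frac{R_{t+1}-R_t}{2\eta}-\frac{\eta\sigma^2}2-\frac52LR_t.\tag{7}
$$

The replay probabilities are $\pi_t=(2m-t)/S$, where $S=(3m^2+m)/2$ lies in $[\frac32m^2,2m^2]$. Summation by parts, with $R_0=0$, gives

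$$
\sum_{t<m}\pi_t(R_{t+1}-R_t)=\frac{m\rho}S\ge\frac\rho{2m}.
$$

Also $\pi_t\le4/(3m)$, so $\sum_{t<m}\pi_tR_t\le\frac43\rho$. Averaging (7) with these weights yields

$$
\mathbb EF(W')-F(W)\ge\Big(\frac\lambda4-\frac{10L}3\Big)\rho-\frac v{2\lambda}.
$$

The bracket is at least $\lambda/8$ because $\lambda\ge27L$. ∎

For the next two lemmas we assume $W=I$. This is no restriction: replace $F$ by $X\mapsto F(XW)$ and multiply all points on the right by $W^\top$. This preserves (A1), the matrices $\Omega$, the flow and the recursion (5).

The centers $Z_j$ depend on the whole epoch, so we need a noise bound that is uniform in the center. Put

$$
\xi_t=\mathbf 1_{t<\tau}(\widehat\Omega_t-\Omega(X_t)),\qquad D_t=\mathbf 1_{t<\tau}(X_t-I).
$$

Then $\xi_t$ is a martingale difference with $\mathbb E\|\xi_t\|^2\le\sigma^2$. The matrix $D_t$ is known before $\xi_t$ is drawn, and $\|D_t\|\le1/4$.

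**Lemma A.2 (uniform noise bound).** *We have $\mathbb E\,\Xi^2\le v$, where*

$$
\Xi=\sup_{\|B\|\le1/2}\Big\|\frac1m\sum_{t<m}(2I+B+D_t)^{-1}\xi_t(2I+B+D_t)^{-\top}\Big\|.
$$

*Proof.* Expand the Neumann series as

$$
(2I+B+D_t)^{-1}=\sum_wc_w\,w(B,D_t),\qquad c_w=\tfrac12(-\tfrac12)^{|w|},
$$

where $w$ runs over words in two letters. If $w$ has $a$ letters $B$ and $b$ letters $D_t$, put $\mu(w)=2^{-a}4^{-b}$. Then

$$
\sum_w|c_w|\mu(w)=\frac12\sum_{i\ge0}(3/8)^i=\frac45.
$$

Fix two words $w,w'$ and group adjacent factors:

$$
w(B,D_t)\,\xi_t\,w'(B,D_t)^\top=B_0Y_{0,t}B_1Y_{1,t}\cdots B_rY_{r,t}B_{r+1}.
$$

Here $B_1,\dots,B_r$ are nonempty products of $B$ or $B^\top$, while $B_0$ and $B_{r+1}$ are such products or $I$. Each $Y_{i,t}$ is a nonempty product of factors among $D_t$, $D_t^\top$ and $\xi_t$.

Consider the tensor

$$
\mathcal Y=\frac1m\sum_{t<m}Y_{0,t}\otimes\cdots\otimes Y_{r,t},
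$$

with the Euclidean norm of its entries. It does not depend on $B$. Each summand is linear in $\xi_t$, so the summands are martingale differences. If $w$ and $w'$ together have $b$ letters $D_t$, it follows that $\mathbb E\|\mathcal Y\|^2\le16^{-b}v$.

Each entry of $\frac1m\sum_tY_{0,t}B_1\cdots B_rY_{r,t}$ is the inner product of $B_1\otimes\cdots\otimes B_r$ with the slice of $\mathcal Y$ obtained by fixing its first and last indices. By Cauchy–Schwarz, this matrix has norm at most $\|\mathcal Y\|\prod_{i=1}^r\|B_i\|$. The factors $B_0$ and $B_{r+1}$ contribute at most their spectral norms. Hence

$$
\Big(\mathbb E\sup_B\Big\|\frac1m\sum_tw(B,D_t)\,\xi_t\,w'(B,D_t)^\top\Big\|^2\Big)^{1/2}\le\mu(w)\mu(w')\sqrt v.
$$

Summing over $w,w'$ by Minkowski's inequality gives $(\mathbb E\,\Xi^2)^{1/2}\le(4/5)^2\sqrt v$. ∎

For a random matrix or scalar $V$ write $[V]=(\mathbb E\,\mathbf 1_{\tau=\infty}\|V\|^2)^{1/2}$. This satisfies the triangle inequality.

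**Lemma A.3 (averaging).** *On a complete epoch all $Z_j$ are well defined and orthogonal. Moreover,*

$$
[\Omega(Z_\ell)]\le6\lambda\sqrt\rho+33\sqrt v.
$$

*Proof.* We work on a complete epoch. Put $A=\nabla F(I)$. By (A1),

$$
\|\Omega(X)-\Omega_A(X)\|\le2L\|X-I\|\quad\text{for }X\in\mathcal O(d).\tag{8}
$$

Consider one round of (5), from $Z$ to $Z'$. Assume inductively that $Z\in\mathcal O(d)$ and $\|Z-I\|\le1/2$. Write $\operatorname{av}$ for the mean over the $n$ sampled indices, and put

$$
J_t=(X_t+Z)^{-1},\qquad \bar J=\operatorname{av}J_t,\qquad \bar r=\operatorname{av}\|X_t-I\|.
$$

Then $\bar r\le1/4$, and Jensen's inequality gives $[\bar r]\le\sqrt\rho$.

*Step 1: the round is well defined.* Since $\|X_t+Z-2I\|_2\le3/4$, the inverse $J_t$ exists and $\|J_t\|_2\le1$. The condition in Lemma 2.2 is affine, so $\bar J=(Z'+Z)^{-1}$ with $Z'\in\mathcal O(d)$. In particular $\|\bar J^{-1}\|_2\le2$.

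The identity $J_0-J_t=J_t(X_t-I)J_0$ gives $\|J_t-J_0\|\le\|X_t-I\|$. It also gives

$$
Z'-I=\bar J^{-1}(J_0-\bar J)J_0^{-1}=\bar J^{-1}\operatorname{av}\big(J_t(X_t-I)\big).
$$

Therefore

$$
\|Z'-I\|\le2\bar r\le1/2,\tag{9}
$$

which closes the induction.

*Step 2: contraction.* The right side of (4) is linear in $J$. So the average of its left side over the sampled $X_t$ equals its left side at $Z'$. Rearranging,

$$
\bar J\,\Omega_A(Z')\bar J^\top=\operatorname{av}\big(J_t\Omega_A(X_t)J_t^\top\big)+\operatorname{av}\big((J_t-\bar J)\,\Omega_A(Z)\,(J_t-\bar J)^\top\big).
$$

We have $\operatorname{av}\|J_t-\bar J\|^2\le\operatorname{av}\|J_t-J_0\|^2\le1/16$. Together with (8) and $\|\bar J^{-1}\|_2\le2$, this yields

$$
\|\Omega_A(Z')\|\le\tfrac14\|\Omega_A(Z)\|+4\big\|\operatorname{av}\big(J_t\Omega(X_t)J_t^\top\big)\big\|+8L\bar r.\tag{10}
$$

*Step 3: telescoping.* Put $\delta_t=X_{t+1}-X_t$. From $J_t-J_{t+1}=J_t\delta_tJ_{t+1}=J_{t+1}\delta_tJ_t$ we obtain

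$$
J_t\delta_tJ_t=J_t-J_{t+1}+J_t\delta_tJ_{t+1}\delta_tJ_t.
$$

Since $X_tJ_t=J_t^\top Z^\top$, it follows that

$$
\eta J_t\widehat\Omega_tJ_t^\top Z^\top=J_t-J_{t+1}+J_t\delta_tJ_{t+1}\delta_tJ_t-J_t(\delta_t-\eta\widehat\Omega_tX_t)J_t.\tag{11}
$$

Let $a_t=\eta\|\widehat\Omega_t\|$ and $y_t=\min\{a_t,a_t^2\}$. By (6) and completeness,

$$
\|\delta_t\|\le\min\{a_t,\tfrac12\},\qquad \|\delta_t-\eta\widehat\Omega_tX_t\|\le\min\{\tfrac12a_t^2,2a_t\}.
$$

The last two terms of (11) therefore have total norm at most $3y_t$.

The variables $y_t$ are defined on every epoch, complete or not. Given the past, both $y_t$ and $y_t^2$ have mean at most $\eta^2\sigma^2$. Since $m\eta^2\sigma^2=v/\lambda^2\le1/128$,

$$
\mathbb E\Big(\sum_{t<m}y_t\Big)^2\le\frac v{\lambda^2}+\Big(\frac v{\lambda^2}\Big)^2\le\frac{16}9\cdot\frac v{\lambda^2}.
$$

Sum (11) over $t<m$ and divide by $\eta m$. Using $[J_0-J_m]\le\sqrt\rho$, we get

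$$
\Big[\frac1m\sum_{t<m}J_t\widehat\Omega_tJ_t^\top\Big]\le\lambda\sqrt\rho+4\sqrt v.
$$

Replacing $\widehat\Omega_t$ by $\Omega(X_t)$ adds at most $\sqrt v$, by Lemma A.2 with $B=Z-I$. Given the epoch and $Z$, the sampled mean of $J_t\Omega(X_t)J_t^\top$ differs from the full mean with mean square at most $\omega^2/n\le v$. Hence

$$
\big[\operatorname{av}\big(J_t\Omega(X_t)J_t^\top\big)\big]\le\lambda\sqrt\rho+6\sqrt v.\tag{12}
$$

*Step 4: iteration.* Put $g_j=[\Omega_A(Z_j)]$. Then $g_0\le\|\Omega(I)\|\le\sigma=\sqrt{mv}$. By (10) and (12),

$$
g_{j+1}\le\tfrac14g_j+4(\lambda+2L)\sqrt\rho+24\sqrt v.
$$

Since $4^\ell\ge\sqrt m$, this gives $g_\ell\le\frac{16}3(\lambda+2L)\sqrt\rho+33\sqrt v$. By (8) and (9), $[\Omega(Z_\ell)]\le g_\ell+4L\sqrt\rho$. The claim follows from $L\le\lambda/27$. ∎

### A.4 Proofs of Theorem 5.1 and Corollary 5.2

For the analysis, let the algorithm run forever and compute an average on every complete epoch. The output has the law of the average from a uniformly chosen one of the first $N$ complete epochs.

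Let $N^*$ be the index of the $N$-th complete epoch, a priori possibly infinite. Let $\rho_e$ be the value of $\rho$ for epoch $e$, given the history before it. The event $\{e\le N^*\}$ is determined by that history. For a finite $h$ put

$$
E_h=\mathbb E\min\{N^*,h\},\qquad P_h=\mathbb E\sum_{e\le\min\{N^*,h\}}\rho_e.
$$

The total increase of $F$ is at most $\Delta$. Summing the two claims of Lemma A.1 over these epochs gives

$$
\lambda^2P_h\le8\lambda\Delta+4vE_h,\qquad E_h\le N+16P_h.
$$

Since $v\le\lambda^2/128$, these imply $E_h\le N+128\Delta/\lambda+E_h/2$. Letting $h\to\infty$,

$$
E_\infty\le2N+256\Delta/\lambda,\qquad vE_\infty\le2vN+2\lambda\Delta,\qquad \lambda^2P_\infty\le16\lambda\Delta+8vN.
$$

Each epoch draws at most $m$ estimates, so the first inequality bounds the expected cost. By Lemma A.3, $[\Omega(Z_\ell)]^2\le72\lambda^2\rho+2178v$ in each epoch. Therefore

$$
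\mathbb E\|\Omega(Z)\|^2\le\frac{72\lambda^2P_\infty+2178vE_\infty}N\le5508\,\frac{\lambda\Delta}N+4932\,v.
$$

This proves the theorem, because $\lambda/N=1/(\eta T)$ and $v=\lambda\eta\sigma^2$.

With the parameters of the corollary, $v\le\epsilon^2/(2C)\le\lambda^2/128$ and $\lambda\Delta/N\le\epsilon^2/(2C)$. So the theorem applies and gives the error $\epsilon^2$. Also $\Delta/\lambda\le\lambda\Delta/\epsilon^2\le N/(2C)$, so the expected number of estimates is at most $3mN$. ∎

### A.5 Proof of Theorem 5.3

**(a)** Let $P=\operatorname{diag}(1,1,0,\dots,0)$, $P'=I-P$ and $H=e_1e_2^\top-e_2e_1^\top$. Define

$$
F(X)=L\cdot\frac{\langle P,X-I\rangle}{\sqrt2}\cdot\frac{\langle P',I-X\rangle}{\sqrt{d-2}}.
$$

The two affine factors vanish at $I$ and have orthonormal gradients. Thus (A1) holds, $\nabla F(I)=0$, and $\|\Omega\|\le4\sqrt d\,L$ on $\mathcal O(d)$.

Put $\beta=L\sqrt{8(d-2)}$, and let $\widehat\Omega=\Omega(X)\pm\beta H$ with a fair random sign. Then (A2) holds with $\sigma^2=32dL^2$.

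At $X=e^{\theta H}(P-P')$ we have $\Omega(X)=-\beta\sin\theta\,H$. Start the flow at $\theta_0=\pi/2$ and put $a=\eta\beta\le1/2$. The flow stays on this circle, with

$$
\theta_{t+1}=\phi_t\pm a,\qquad \phi_t=\theta_t-a\sin\theta_t,\qquad |\sin\phi_t|\ge(1-a)|\sin\theta_t|.
$$

The mean of $\sin^2(\phi\pm a)$ is $\sin^2a+\cos(2a)\sin^2\phi$. So $u_t=\mathbb E\sin^2\theta_t$ satisfies

$$
u_{t+1}\ge\sin^2a+\cos(2a)(1-a)^2u_t.
$$

Here $\sin^2a\ge\frac34a^2$ and $\cos(2a)(1-a)^2\ge\max\{0,1-3a\}$. Induction from $u_0=1$ gives $u_t\ge a/4$. Since $\beta^2\ge4dL^2$,

$$
\mathbb E\|\Omega(X_t)\|^2=2\beta^2u_t\ge\tfrac12\eta\beta^3\ge\tfrac18\sqrt d\,L\eta\sigma^2.
$$

**(b)** We use the following result of Arjevani et al. (2023, Lemmas 2 and 3 and the random-rotation lemma of Section 4). For each integer $q\ge4$ and each $p\in(0,1]$ there are $f:\mathbb R^q\to\mathbb R$ and an unbiased estimator $g$ of $\nabla f$ with these properties:

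- $f(0)-\inf f\le12q$, $\nabla f$ is $152$-Lipschitz, $\|\nabla f\|_\infty\le23$, and $g$ has variance at most $23^2/p$.
- If $|z_q|\le1$, then some $j$ has $|z_j|\le1$ and $|\partial_jf(z)|>1$.
- Fix $R$. Let $U$ be uniformly random with $q$ orthonormal columns, in a dimension large enough in terms of $q,p,R$. Suppose a randomized algorithm makes queries $y$ of norm at most $R$ and receives $Ug(U^\top y)$. With probability at least $1/2$, its first $\lfloor q/(4p)\rfloor$ queries all have $|(U^\top y)_q|\le1/4$.

Take

$$
\alpha=\frac{304\epsilon}L,\qquad q=\Big\lfloor\frac{L\Delta}{(14000\epsilon)^2}\Big\rfloor,\qquad p=\frac{17000\epsilon^2}{\sigma^2}.
$$

For small $c$ we have $q\ge4$ and $p\le1$. Choose the columns $u_j$ of $U$ in $e_1^\perp\subset\mathbb R^d$. Put $X_{\rm init}=I$, write $x=Xe_1$, and define

$$
F(X)=-2\epsilon\alpha f(U^\top x/\alpha).
$$

Then (A1) holds, and $\max F-F(I)\le24\epsilon\alpha q\le\Delta$. We have

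$$
\Omega(X)=\gamma x^\top-x\gamma^\top,\qquad \gamma=-2\epsilon U\nabla f(U^\top x/\alpha).
$$

Replacing $\nabla f$ by $g$ defines an unbiased $\widehat\Omega$. It satisfies $\mathbb E\|\widehat\Omega\|^2\le16\cdot23^2\epsilon^2(q+1/p)\le\sigma^2$, because $\sigma^2\ge L\Delta$.

Since $\Delta\le L$, we have $\|\gamma\|\le46\epsilon\sqrt q\le\epsilon/\alpha$. If $|\langle u_q,x\rangle|\le\alpha$, the second property gives an index $j$ with

$$
\|\Omega(X)\|\ge|u_j^\top\Omega(X)x|=|\langle u_j,\gamma\rangle-\langle u_j,x\rangle\langle\gamma,x\rangle|>2\epsilon-\alpha\|\gamma\|\ge\epsilon.
$$

An algorithm on $\mathcal O(d)$ can be simulated by one that queries the projection of $x/\alpha$ onto $e_1^\perp$. Count its output as a last query. For small $c$, the total number of queries is at most $q/(4p)$. By the third property with $R=1/\alpha$, the algorithm fails with probability at least $1/2$ for random $U$, and hence for some fixed $U$. ∎

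### A.6 Proof of Theorem 5.4

Put $\bar K=5L+G/\sqrt d$. Condition on $X=X_t$, write $X'=X_{t+1}$, and assume $M\ne0$. By Cauchy–Schwarz,

$$
\sum_i\mu_i\le\sqrt d\,\|M\|\le d\bar K.
$$

Consider one rotation from $Y$. Put $B=MY^\top$, $a=B_{ii}+B_{jj}$ and $b=B_{ij}-B_{ji}=\Omega_M(Y)_{ij}$. After a rotation by $\theta$, rows $i$ and $j$ contribute $a\cos\theta+b\sin\theta$ to the inner product with $M$. The maximum of this expression is $h=\sqrt{a^2+b^2}$. The rotated rows are unit vectors, so $h\le\mu_i+\mu_j$. Since $b^2=(h-a)(h+a)\le2h(h-a)$, the gain satisfies

$$
h-a\ge\frac{b^2}{2(\mu_i+\mu_j)}.
$$

The pair $\{i,j\}$ is drawn with probability $(\mu_i+\mu_j)/((d-1)\sum_l\mu_l)$, and pairs of probability zero have $b=0$. The expected gain is therefore at least $\|\Omega_M(Y)\|^2/(4d^2\bar K)$.

The number $\nu$ is independent of the sequence of rotations, and $\mathbb P(\nu>r)=ds\,\mathbb P(\nu=r)$ for all $r\ge0$. Summing the expected gains gives

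$$
\mathbb E\langle M,X'-X\rangle\ge\frac s{4d\bar K}\,\mathbb E\|\Omega_M(X')\|^2.\tag{13}
$$

Inequality (2) and the identity $\langle X,X'-X\rangle=-\frac12\|X'-X\|^2$ give

$$
F(X')-F(X)\ge\langle M,X'-X\rangle+\tfrac54L\|X'-X\|^2.\tag{14}
$$

Because $\Omega_{X'}(X')=0$, we have $\Omega(X')-\Omega_M(X')=\Omega_A(X')$ with $A=\nabla F(X')-\nabla F(X)+5L(X'-X)$. Thus

$$
\|\Omega(X')\|\le\|\Omega_M(X')\|+12L\|X'-X\|.
$$

Cauchy–Schwarz, (13) and (14) now yield

$$
\mathbb E\|\Omega(X')\|^2\le\Big(\frac{4d\bar K}s+\frac{576}5L\Big)\big(\mathbb EF(X')-F(X)\big)\le\frac{28\,d\bar K}s\big(\mathbb EF(X')-F(X)\big).
$$

If $M=0$, both sides vanish. Taking total expectations and summing over $t<T$ completes the proof. ∎
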